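\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.5in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}

\title{Secure Estimation of an Unstable Scalar System\\with One Wiretap Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An unstable scalar linear system with zero initial state and bounded nonstochastic disturbances is to be estimated over an uncertain wiretap channel. By a theorem of Wiese et al., the estimator's error can be kept bounded while the eavesdropper's worst-case error diverges, provided that the zero-error capacity of the estimator's channel exceeds the logarithm of the pole and that the zero-error secrecy capacity is positive. A short, self-contained proof of this theorem is given. One wiretap codeword selects an undisturbed trajectory, and all later codewords describe only the deviation of the state from this trajectory. Security then follows from a translation symmetry.
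\end{abstract}

\section{Introduction}

An uncertain channel specifies the outputs which are possible for each input and assigns no probabilities to them. Nair \cite{N} showed that a scalar system with pole $\lambda>1$ and bounded disturbances can be tracked with bounded error through such a channel if its zero-error capacity exceeds $\log\lambda$. Wiese, Johansson, Oechtering, Papadimitratos, Sandberg and Skoglund \cite{W1} added an eavesdropper listening through a second uncertain channel. Their main theorem says that if, besides Nair's condition, the zero-error secrecy capacity is positive, then the eavesdropper can be denied any bounded error at the same time.

The proof in \cite{W1} uses a recursive quantizer whose intervals depend on all earlier messages. Two paths which the eavesdropper confuses are described by different message sequences, and it has to be shown that later messages do not close the gap opened by earlier ones. This takes closed formulas for the lengths and midpoints of the intervals and two divergence estimates \cite[Lemmas 4--7]{W1}. It also takes a case distinction according to the size of the secrecy capacity, with a suitably long protected initial phase in one of the cases. The journal version \cite{W2} shows that a positive secrecy capacity equals the zero-error capacity, so that only one case remains. Its proof still rests on an analysis of the recursive quantizer \cite[Section IV and Appendix B]{W2}. We know of no simpler proof in the literature.

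In this paper we change the scheme so that no divergence estimate is needed. The sensor cuts the range of the state at a time $n$ into intervals of equal length and uses a wiretap code, once, to name the interval containing the state. Let $b$ be the left endpoint of this interval. From then on the sensor describes only $x(t)-\lambda^{t-n}b$, without any protection. The eavesdropper cannot exclude some other interval, with left endpoint $b'$. Shifting the state into that interval at time $n$ leaves every later message unchanged and moves the path by exactly $\lambda^{t-n}(b'-b)$. This proves security, and the quantizer plays no part in the argument.

Several ingredients are known. That instability amplifies an early error of the eavesdropper is the guiding idea of \cite{W1}, and a protected prefix appears on the level of channel codes in \cite[Theorem 1]{W2}. The closest relative of our encoder is the state-secrecy code of Tsiamis, Gatsis and Pappas \cite{TGP}, which subtracts a propagated reference state. They point out that protecting the first packet suffices \cite[Remark 3]{TGP}. Their model has Gaussian noise, real-valued packets and acknowledgments. Agarwal et al.\ \cite{A} use a short shared key to hide a trajectory among transformed copies of it. For reliability we send a quantizer index modulo the number of messages, as do Sahai and Mitter \cite[Definition 5.1]{SM}. What we add is a choice of finitely many reference states for which the symmetry is exact for every path, as the worst-case criterion of \cite{W1} demands. No result of these papers is used in our proofs.

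\textit{Outline:} The model is recalled in Section 2. The results are stated in Section 3 and proved in Section 4.

\section{Model}

The model is that of \cite{W1}.

\subsection{Uncertain Channels}

Let $\mbf A,\mbf B,\mbf C$ be finite alphabets. An \textit{uncertain wiretap channel} $(\mbf T_B,\mbf T_C)$ assigns to each input $a\in\mbf A$ nonempty sets $\mbf T_B(a)\subset\mbf B$ and $\mbf T_C(a)\subset\mbf C$, the possible outputs at the estimator and at the eavesdropper. Words are transmitted letter by letter, so $\mbf T_B^n(a_1,\ldots,a_n)=\mbf T_B(a_1)\times\cdots\times\mbf T_B(a_n)$, and likewise for $\mbf T_C$.

An \textit{$(M,n)$-code} $\mbf F$ consists of $M$ disjoint nonempty sets $\mbf F(m)\subset\mbf A^n$, one for each message $m$. An output word is \textit{compatible} with $m$ if some element of $\mbf F(m)$ can produce it. The code is a \textit{zero-error code} if no output word of $\mbf T_B^n$ is compatible with two messages. It is a \textit{zero-error wiretap code} if, in addition, every output word of $\mbf T_C^n$ which is compatible with one message is compatible with a second one.

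The \textit{zero-error capacity} $C_0(\mbf T_B)$ is the supremum of $(\log M)/n$ over all zero-error $(M,n)$-codes. The \textit{zero-error secrecy capacity} $C_0(\mbf T_B,\mbf T_C)$ is the same supremum over all zero-error wiretap codes, and is 0 if there are none.

\subsection{The Unstable Dynamical System}

Fix $\lambda>1$ and $\Omega>0$. A \textit{path} is a real sequence $x=(x(t))_{t=0}^\infty$ satisfying
\[
	x(0)=0,\qquad x(t+1)=\lambda x(t)+w(t),\qquad\lvert w(t)\rvert\leq\Omega/2.
\]
Summing the disturbances of $i$ consecutive steps gives
\begin{equation}\label{eq:drift}
	\lvert x(t+i)-\lambda^ix(t)\rvert\leq\frac{\tilde\Omega^{(i)}}{2},\qquad\text{where }\tilde\Omega^{(i)}:=\Omega\,\frac{\lambda^i-1}{\lambda-1}.
\end{equation}

A \textit{transmission scheme} of blocklength $n$ consists of encoders $f_k$ and decoders $\varphi_k$ for $k\geq1$. The encoder $f_k$ maps $(x(1),\ldots,x(kn))$ to a nonempty subset of $\mbf A^n$, any element of which may be sent as the $k$-th block. The decoder $\varphi_k$ maps the first $kn$ outputs of $\mbf T_B$ to estimates $\hat x(kn),\ldots,\hat x(kn+n-1)$. For $t<n$ one sets $\hat x(t)=0$. (Varying blocklengths are also admitted in \cite{W1}. We will not need them.)

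The scheme is \textit{reliable} if there is a constant $\kappa$ such that $\lvert x(t)-\hat x(t)\rvert\leq\kappa$ for all $t$, all paths, and all codewords and channel outputs they can generate. Call a sequence $c=(c_t)_{t=1}^\infty$ of eavesdropper outputs \textit{possible} if the set $\mbf R_C(c)$ of paths which can generate it is nonempty. The scheme is \textit{secure} if for every possible $c$
\[
	\sup\{\lvert x(t)-x'(t)\rvert:x,x'\in\mbf R_C(c),\;t\geq0\}=\infty.
\]

\section{Results}

\subsection{Main Result}

\begin{theorem}[{\cite[Theorem 1]{W1}}]\label{thm:main}
	Assume that $C_0(\mbf T_B)>\log\lambda$ and $C_0(\mbf T_B,\mbf T_C)>0$. Then some transmission scheme is both reliable and secure.
\end{theorem}

The proof gives a little more. There is a $\gamma>0$ such that for every possible $c$ and \textit{every} $x\in\mbf R_C(c)$, some $x'\in\mbf R_C(c)$ satisfies $\lvert x(t)-x'(t)\rvert\geq\gamma\lambda^t$ for all $t\geq n$. This stays true if all channel inputs after the first block are disclosed to the eavesdropper. The extensions in \cite{W2} to an uncertain initial state and to a security criterion based on volume are not part of Theorem \ref{thm:main}, and we do not treat them.

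\subsection{Divergence Coefficient}

The simpler scheme loses nothing in the speed of divergence. The following lemma is not needed for Theorem \ref{thm:main}.

\begin{lem}\label{lem:div}
	Under the assumptions of Theorem \ref{thm:main}, for every $\varepsilon>0$ there is a reliable and secure scheme such that for every possible $c$, the set $\mbf R_C(c)$ contains paths $x,x'$ with
	\[
		\lim_{t\to\infty}\frac{\lvert x(t)-x'(t)\rvert}{\lambda^t}\geq\frac{\Omega}{\lambda-1}-\varepsilon.
	\]
\end{lem}

By \eqref{eq:drift}, no two paths at all can exceed the value $\Omega/(\lambda-1)$. In the corresponding bound of \cite[Lemma 2]{W1}, this value is multiplied by a factor which is defined in terms of the channel and is at most 1.

\section{Proofs}

Subsection \ref{sub:prelim} fixes the codes and the first message. Subsection \ref{sub:scheme} defines the scheme and completes the proof of Theorem \ref{thm:main}. Lemma \ref{lem:div} is proved in Subsection \ref{sub:div}.

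\subsection{Proof of Theorem \ref{thm:main}: Preliminaries}\label{sub:prelim}

\textit{Codes.} By assumption there are a zero-error $(N_0,\ell)$-code with $N_0>\lambda^\ell$ and a zero-error wiretap $(M,\ell')$-code with $M\geq2$. Choose $j$ so large that
\[
	n:=j\ell\geq\max\{\ell',2\}\qquad\text{and}\qquad N:=N_0^j\geq\lambda^n+2.
\]
The $j$-fold product of the first code is a zero-error $(N,n)$-code $\mbf G$, whose messages we identify with the residues modulo $N$. Appending one fixed word to all codewords of the second code gives a zero-error wiretap $(M,n)$-code $\mbf F$. Write $\Lambda:=\lambda^n$ and $D:=\tilde\Omega^{(n)}$.

\textit{Labels.} The state $x(n)$ lies in $[-D/2,D/2]$, which is the union of the intervals
\[
	J_m:=b_m+\left[0,\frac DM\right],\qquad b_m:=-\frac D2+(m-1)\frac DM\qquad(1\leq m\leq M).
\]
The \textit{label} of a path is the index $m$ with $x(n)\in J_m$. If there are two such indices, we take the smaller one if $w(0)=w(1)$ and the larger one otherwise. As $n\geq2$, the label is a function of $x(1),\ldots,x(n)$. The rule for ties ensures the following:
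\begin{equation}\label{eq:onto}
	\text{For all $m$ and all $z\in J_m$, some path with label $m$ has $x(n)=z$.}
\end{equation}
Indeed, the constant disturbance $\Omega z/D$ leads to $x(n)=z$, and it gives the label $m$ unless $m\geq2$ and $z=b_m$. In that case $\lvert\Omega z/D\rvert<\Omega/2$, so we may add a small $\eta>0$ to $w(0)$ and subtract $\lambda\eta$ from $w(1)$. This preserves $x(2)$, hence $x(n)$, and changes the label to $m$.

\subsection{Proof of Theorem \ref{thm:main}: Transmission Scheme}\label{sub:scheme}

For a path $x$ with label $m$ and for $k\geq1$, put
\begin{equation}\label{eq:res}
	y_k:=\frac{x(kn)-\Lambda^{k-1}b_m}{D},\qquad q_k:=\lfloor y_k\rfloor.
\end{equation}
The encoders are
\[
	f_1=\mbf F(m),\qquad f_k=\mbf G(q_k\bmod N)\quad(k\geq2).
\]
On arguments which cannot occur, encoders and decoders are defined arbitrarily.

\textit{Reliability.} The estimator decodes $m$ from the first block. It also knows $q_1=0$, because $0\leq y_1\leq1/M$. By \eqref{eq:drift} we have $\lvert y_{k+1}-\Lambda y_k\rvert\leq1/2$, and therefore
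\[
	\Lambda q_k-\frac32<q_{k+1}<\Lambda q_k+\Lambda+\frac12.
\]
This open interval has length $\Lambda+2\leq N$, so it contains at most one integer from each residue class modulo $N$. By induction, the estimator knows $q_k$ after the $k$-th block. It sets
\[
	\hat x(kn+i):=\lambda^i\bigl(\Lambda^{k-1}b_m+Dq_k\bigr)\qquad(0\leq i<n).
\]
By \eqref{eq:drift} and \eqref{eq:res}, the error is at most $\lambda^iD(y_k-q_k)+D/2\leq(\Lambda+1/2)D$. Before time $n$ it is at most $D/2$. Hence the scheme is reliable.

\textit{Security.} Let $x\in\mbf R_C(c)$ have label $m$. Since $\mbf F$ is a wiretap code, $(c_1,\ldots,c_n)$ is also compatible with some $m'\neq m$. The point $x(n)-b_m+b_{m'}$ lies in $J_{m'}$, so by \eqref{eq:onto} a path $x'$ with label $m'$ passes through it at time $n$. Let $x'$ have the same disturbances $w(t)$ as $x$ for $t\geq n$, which does not affect its label. Then
\begin{equation}\label{eq:shift}
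	x'(t)-x(t)=\lambda^{t-n}(b_{m'}-b_m)\qquad(t\geq n).
\end{equation}
Inserting this in \eqref{eq:res} shows that $x$ and $x'$ have the same $y_k$ for all $k$. So they have the same sets of codewords from the second block on, and $x'\in\mbf R_C(c)$. By \eqref{eq:shift}, $\lvert x'(t)-x(t)\rvert\geq\lambda^{t-n}D/M\to\infty$. Hence the scheme is secure, and Theorem \ref{thm:main} is proved.\qed

\subsection{Proof of Lemma \ref{lem:div}}\label{sub:div}

Fix any $M\geq2$. We first improve the wiretap code by the standard method of random binning. Take the $r$-fold product of a zero-error wiretap code of some blocklength $s$. It is a zero-error code, and each eavesdropper word it can produce is compatible with at least $2^r$ of its messages. Put its messages into $M$ bins, independently and uniformly at random. The probability that for one of these words some bin contains no compatible message is at most
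\[
	\lvert\mbf C\rvert^{rs}M\left(1-\frac1M\right)^{2^r},
\]
which is less than 1 for large $r$. Fix a binning for which this does not happen, and merge the codeword sets within each bin. The result is a zero-error wiretap $(M,rs)$-code for which every eavesdropper word that can occur is compatible with all $M$ messages. Appending a fixed word preserves this property.

Now use this code in Subsection \ref{sub:prelim}. Given $x\in\mbf R_C(c)$, the security argument yields a path in $\mbf R_C(c)$ satisfying \eqref{eq:shift} for every $m'$, where for $m'=m$ we take $x$ itself. At each time $t\geq n$, the paths for $m'=M$ and $m'=1$ differ by
\[
	\lambda^{t-n}(b_M-b_1)=\left(1-\frac1M\right)\bigl(1-\lambda^{-n}\bigr)\frac{\Omega}{\lambda-1}\,\lambda^t.
\]
Choosing first $M$ and then $n$ sufficiently large proves the lemma.\qed

\end{document}
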